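# Regularity Conditions for the Linearization of Hölder Stable Nonlinear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a nonlinear operator with Lipschitz continuous derivative on a bounded closed convex subset of a Hilbert space. Suppose that a fixed linear functional of the unknown is Hölder stable with exponent $\theta\in(0,1)$ at every point. We show that it is Hölder stable for the linearized problem at a dense set of points, and we determine the optimal exponent, which behaves like $\theta^2/4$ for small $\theta$. For weakly closed operators and sets with interior points this yields a converse theorem for nonlinear Tikhonov regularization. In contrast, Hölder stability in a norm with $\theta\le 1/2$ need not pass to the linearization at any point, with any exponent.

**Keywords.** Regularization, nonlinear inverse problems, source conditions, conditional stability, converse results.

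## 1 Introduction

This note asks whether a Hölder rate of convergence for a nonlinear inverse problem forces a regularity condition on its linearization. Let $\varphi$ be a nonlinear mapping on a closed convex set $C$. To recover $\hat x\in C$ from data with $|z_\delta-\varphi(\hat x)|\le\delta$ and an a-priori guess $x_0=\hat x+e$, one solves

$$(\mathcal P_\epsilon)\qquad \min\ |\varphi(x)-z_\delta|^2+\epsilon^2|x-x_0|^2\ \text{ over } x\in C .$$

Chavent and Kunisch [CK] analyze $(\mathcal P_\epsilon)$ by a scale of conditions on the error $e$ of the guess. With $A=\varphi'(\hat x)$ and the normal cone $T(C,\hat x)^-$ these are

$$(\mathbf N)\quad e\in\overline{\operatorname{rg}A^*+T(C,\hat x)^-},\qquad\qquad(\mathbf R_\nu)\quad e\in\operatorname{rg}(A^*A)^\nu+T(C,\hat x)^- .$$

For linear $\varphi$ and $0<\nu\le\frac12$ they obtain the rate $O(\delta^{2\nu/(2\nu+1)})$ from $(R_\nu)$. For nonlinear $\varphi$ only the two ends of the scale appear. Condition (N) is necessary at qualified minimum norm solutions, and $(R_{1/2})$ gives $O(\sqrt\delta)$ under a Lipschitz condition on $\varphi'$ and a smallness condition.

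The intermediate rates for nonlinear problems are now commonly derived from an inequality which contains no derivative:

$$(\mathbf S_\theta)\qquad \langle e,y-\hat x\rangle\le M|\varphi(y)-\varphi(\hat x)|^\theta+q|y-\hat x|^2\quad\text{for all } y\in C,$$

where $0<\theta<1$ and $M,q\ge0$. For $q=0$ this is a conditional stability estimate for the functional $\langle e,\cdot\rangle$. For $q<\frac12$ it is a variational source condition, and it gives the rate $O(\delta^{\theta/2})$ when $\epsilon^2\sim\delta^{2-\theta}$; see [HKPS, BH].

Does $(S_\theta)$ imply $(R_\nu)$ for some $\nu>0$? It need not do so at a prescribed point, as $\varphi(x)=x|x|$ on $[-1,1]$ shows at the origin. We therefore fix $e$, assume $(S_\theta)$ throughout $C$, and ask whether $(R_\nu)$ must hold at least at a dense set of points. The answer is governed by the exponent

$$\kappa^*(\theta)=\begin{cases}\dfrac{(1-\sqrt{1-\theta})^2}{1-\theta+(1-\sqrt{1-\theta})^2}&\text{for } 0<\theta\le\frac34,\\[3mm] 2\theta-1&\text{for }\frac34\le\theta<1 .\end{cases}$$

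Thus $\kappa^*(\frac12)=(2-\sqrt2)/4$, and $\kappa^*(\theta)\sim\theta^2/4$ as $\theta\to0$. For bounded $C$ and Lipschitz continuous $\varphi'$ we prove the following.

- If $(S_\theta)$ holds at every point of $C$, then at a dense set of points $\langle e,\cdot\rangle$ is Hölder stable with exponent $\kappa^*(\theta)$ for the linearized constrained problem. If $C$ has interior points, then $(R_\nu)$ holds at a dense set of points for all $2\nu<\kappa^*(\theta)$.

- This exponent is optimal for every $\theta$. There is an injective $\varphi$ on a ball for which $(S_\theta)$ holds everywhere with $q=0$, while $(R_\nu)$ fails at every interior point for all $2\nu>\kappa^*(\theta)$.

- Hölder stability in a weaker norm is not inherited in the same way. In the same example it holds with exponent $\theta$, but the linearization has it at no point with an exponent above $\max(0,2\theta-1)$.

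The positive result comes from an iterated use of Ekeland's principle. Both negative results come from one explicit operator.

We turn to related work. For $\theta=1$ one obtains $(R_{1/2})$ at interior points by differentiating $(S_1)$ [SGGHL]. For unconstrained linear problems, variational source conditions, spectral decay and convergence rates are known to be equivalent [N, AEHQS, HW]. In that case $(S_\theta)$ gives $(R_\nu)$ for all $2\nu<\theta/(2-\theta)$. For nonlinear problems, the comparisons with the linearization in [HS, HY, KH] use structural assumptions such as the tangential cone condition. Stefanov and Uhlmann [SU] pass in the opposite direction, from linearized to nonlinear Hölder stability, when the exponent exceeds $\frac12$. The same Taylor argument gives the exponent $2\theta-1$ in our direction, and we claim no novelty for it. Without structural assumptions we know of no earlier result for $\theta\le\frac12$. Our theorem covers this range, improves on $2\theta-1$ at a dense set of points for $\frac12<\theta<\frac34$, and shows that no improvement is possible for $\theta\ge\frac34$.

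Section 2 relates $(S_\theta)$ to $(\mathcal P_\epsilon)$ and collects some linear facts. Section 3 contains the positive results, and Section 4 the proof of optimality.

## 2 Preliminaries

**(i) The nonlinear problem.** In Sections 2 and 3 we are given:

$$\begin{aligned}E,F&\ \cdots\ \text{real Hilbert spaces},\\ C&\ \cdots\ \text{a nonempty bounded closed convex subset of } E,\text{ of diameter } d,\\ \varphi:C\to F&\ \cdots\ \text{Fréchet differentiable, with } \|\varphi'(x)-\varphi'(y)\|\le L|x-y|\text{ on } C,\\ e&\ \cdots\ \text{a fixed element of } E .\end{aligned}$$

We put $\beta=\theta/(1-\theta)$. For $t\ge0$ and $R>0$ one has $Mt^\theta\le Rt+KR^{-\beta}$ with $K=M^{1/(1-\theta)}$. Hence $(S_\theta)$ at a point $x$ implies

$$\langle e,y-x\rangle\le R|\varphi(y)-\varphi(x)|+q|y-x|^2+KR^{-\beta}\quad\text{for all } y\in C,\ R>0. \tag{1}$$

**(ii) The regularized problem.** The operator $\varphi$ is weakly sequentially closed if $x_n\rightharpoonup x$ in $C$ and $\varphi(x_n)\rightharpoonup z$ imply $\varphi(x)=z$. Then $(\mathcal P_\epsilon)$ has solutions, and $(S_\theta)$ is necessary for a rate of convergence of the residual. The following argument is of a known type; see [F, M] for linear operators.

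**Proposition 1.** Let $\varphi$ be weakly sequentially closed, $\hat x\in C$ and $x_0=\hat x+e$. Let $x_\epsilon$ solve $(\mathcal P_\epsilon)$ with the exact data $z=\varphi(\hat x)$. If $(S_\theta)$ holds at $\hat x$ with $q<\frac12$, then

$$x_\epsilon\to\hat x\quad\text{and}\quad|\varphi(x_\epsilon)-z|=O(\epsilon^{2/(2-\theta)})\qquad\text{as }\epsilon\to0. \tag{2}$$

Conversely, (2) implies $(S_\theta)$ at $\hat x$ with $q=\frac12$.

*Proof.* Comparing $x_\epsilon$ with $\hat x$ and using $(S_\theta)$ gives

$$|\varphi(x_\epsilon)-z|^2+(1-2q)\epsilon^2|x_\epsilon-\hat x|^2\le2M\epsilon^2|\varphi(x_\epsilon)-z|^\theta,$$

and (2) follows.

Now assume (2). Since $|\varphi(x_\epsilon)-z|\le\epsilon|e|$, the bound in (2) extends to all $\epsilon>0$. Let $\epsilon^2V(\epsilon)$ be the minimal value of $(\mathcal P_\epsilon)$. Testing $(\mathcal P_{\epsilon/2})$ with $x_\epsilon$ gives

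$$V(\epsilon/2)\le V(\epsilon)+3\epsilon^{-2}|\varphi(x_\epsilon)-z|^2\le V(\epsilon)+c\,\epsilon^{2\theta/(2-\theta)} .$$

Moreover $\liminf_{\epsilon\to0}V(\epsilon)\ge|e|^2$, because $x_\epsilon\to\hat x$. Summing a geometric series we find, for all $y\in C$,

$$|e|^2\le V(\epsilon)+c'\epsilon^{2\theta/(2-\theta)}\le\epsilon^{-2}|\varphi(y)-z|^2+|y-\hat x-e|^2+c'\epsilon^{2\theta/(2-\theta)} .$$

It remains to choose $\epsilon^2=|\varphi(y)-z|^{2-\theta}$, or to let $\epsilon\to0$ if $\varphi(y)=z$. □

**(iii) The linearized problem.** Hölder stability of $\langle e,\cdot\rangle$ for the problem linearized at $x\in C$ means that, for some $M'$,

$$(\mathbf L_\kappa)\qquad\langle e,h\rangle\le M'|\varphi'(x)h|^\kappa\quad\text{for all } h\in C-x .$$

We measure it by

$$D_x(R)=\sup_{y\in C}\big\{\langle e,y-x\rangle-R\,|\varphi'(x)(y-x)|\big\}.$$

This function is nonincreasing in $R$, with values in $[0,d|e|]$. Since $\varphi'$ is bounded and Lipschitz continuous on $C$, there is a constant $c_0$ with

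$$|D_x(R)-D_{x'}(R)|\le c_0R\,|x-x'|\quad\text{for all } x,x'\in C,\ R\ge1. \tag{3}$$

The next lemma is standard.

**Lemma 2.** Let $A=\varphi'(x)$.

(a) If $D_x(R)=O(R^{-b})$ as $R\to\infty$, with $b>0$, then $(L_\kappa)$ holds with $\kappa=b/(1+b)$.

(b) If $(L_\kappa)$ holds and $x\in\operatorname{int}C$, then $e\in\operatorname{rg}(A^*A)^\nu$ for $0<2\nu<\kappa$.

(c) Let $0<\nu<\frac12$ and $b_\nu=2\nu/(1-2\nu)$, and let $V$ be a finite dimensional subspace of $\operatorname{rg}(A^*A)^\nu$. There is a constant $c$, and for every $R>0$ a linear map $e\mapsto w$ from $V$ to $F$, such that

$$|w|\le cR\,|e|,\qquad|e-A^*w|\le cR^{-b_\nu}|e| .$$

*Proof.* (a) Since $D_x$ is bounded, $\langle e,h\rangle\le R|Ah|+cR^{-b}$ for all $R>0$ and $h\in C-x$. Take the infimum over $R$.

(b) Let $P_t$ be the spectral projection of $A^*A$ for $[0,t]$. Taking for $h$ a multiple of $P_te$ of fixed small norm, we get $|P_te|\le ct^{\kappa/2}$. Hence $P_0e=0$, and summation over dyadic intervals gives $\int t^{-2\nu}\,d|P_te|^2<\infty$.

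(c) Write $e=(A^*A)^\nu\tilde e$ with $\tilde e$ depending linearly on $e$, and put $w=A\int_{(t,\infty)}\tau^{\nu-1}dP_\tau\tilde e$. Then $|w|\le t^{\nu-1/2}|\tilde e|$ and $|e-A^*w|=|P_te|\le t^\nu|\tilde e|$. Choose $t$ such that $t^{\nu-1/2}=R$. □

**(iv) The exponents.** For an integer $m\ge1$ we define

$$b_m^*=\max_{0\le t\le1}\frac{t(m\beta-t)}{m+t},\qquad b_m^0=\max\Big(0,\frac{m\beta-1}{m+1}\Big), \tag{4}$$

and we put $\kappa_m^*=b_m^*/(1+b_m^*)$ and $\kappa_m^0=b_m^0/(1+b_m^0)$. Then

$$b_m^0\le b_m^*\le \frac{m\beta^2}4,\qquad \kappa_m^0=\max\Big(0,\frac{(m+1)\theta-1}{m}\Big).$$

For $m=1$ the function maximized in (4) has the derivative $(\beta-2t-t^2)/(1+t)^2$. If $\theta<\frac34$, that is $\beta<3$, the maximum is attained at $t=\sqrt{1+\beta}-1\in(0,1)$, and

$$\beta=2t+t^2,\qquad b_1^*=t^2 . \tag{5}$$

If $\theta\ge\frac34$, it is attained at $t=1$, and $b_1^*=(\beta-1)/2$. In both cases $\kappa_1^*=\kappa^*(\theta)$.

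## 3 Regularity at a dense set of points

We use Ekeland's principle [E1] in the following form. Let $f$ be continuous on a complete metric space, let $\omega,r>0$, and let $f(x)\le\inf f+\omega$. Then there is a point $x'$ with $\operatorname{dist}(x,x')\le r$ such that $f(y)\ge f(x')-\frac\omega r\operatorname{dist}(y,x')$ for all $y$. Its application to the norm of a residual, as below, is familiar from inverse function theorems; see [E2].

**Lemma 3.** Let $x\in C$, $R,\omega>0$ and $q\ge0$ be such that

$$f(y):=R|\varphi(y)-\varphi(x)|+q|y-x|^2-\langle e,y-x\rangle\ge-\omega\quad\text{for all } y\in C .$$

Then for every $r>0$ there is $x'\in C$ with $|x'-x|\le r$ and $D_{x'}(R)\le d\,(\omega/r+2qr)$.

*Proof.* Since $f(x)=0$, Ekeland's principle applies and provides $x'$. For $h\in C-x'$ and $0<t\le1$ the triangle inequality gives

$$-\frac\omega r\,t|h|\le f(x'+th)-f(x')\le R|\varphi(x'+th)-\varphi(x')|+2qrt|h|+qt^2|h|^2-t\langle e,h\rangle .$$

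Dividing by $t$ and letting $t\to0$, we obtain $\langle e,h\rangle-R|\varphi'(x')h|\le(\omega/r+2qr)|h|$. □

The point $x'$ depends on $R$. To find one point which serves for all $R$, we apply the lemma along a rapidly increasing sequence $R_k$, as in Nash–Moser schemes. Each displacement must be small enough to preserve the earlier estimates.

**Theorem 4.** (i) If $\theta>\frac12$ and $(S_\theta)$ holds at $x\in C$, then $(L_\kappa)$ holds at $x$ with $\kappa=2\theta-1$.

(ii) Let $0<\theta<1$, and let $(S_\theta)$ hold at every point of $C$, with constants $M,q$ which may depend on the point. Then $(L_\kappa)$ holds with $\kappa=\kappa^*(\theta)$ at a dense set of points of $C$. If moreover $\operatorname{int}C\neq\emptyset$, then the points $\hat x$ with

$$e\in\operatorname{rg}\big(\varphi'(\hat x)^*\varphi'(\hat x)\big)^\nu\quad\text{for all }0<2\nu<\kappa^*(\theta)$$

are dense in $C$.

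*Proof. Step 1.* For $h\in C-x$ and $0<t\le1$ we have $|\varphi(x+th)-\varphi(x)|\le t|\varphi'(x)h|+\frac12Lt^2d^2$. Inserting $y=x+th$ in (1) gives $D_x(R)\le c\,(Rt+R^{-\beta}/t)$ for $R\ge1$. The choice $t=R^{-(1+\beta)/2}$ yields $D_x(R)=O(R^{-(\beta-1)/2})$, and (i) follows from Lemma 2(a).

*Step 2.* Let $U$ be a nonempty relatively open subset of $C$. For $p\in\mathbf N$ let $C_p$ be the set of points at which $(S_\theta)$ holds with $M=q=p$. These sets are closed and cover $C$. By Baire's theorem there are $\xi_0\in C$, $\rho>0$ and $p$ with

$$\{x\in C:|x-\xi_0|\le\rho\}\subset U\cap C_p .$$

On this set (1) holds with fixed constants $K$ and $q$. If $\theta\ge\frac34$, then $\xi_0$ satisfies $(L_{\kappa^*})$ by (i).

*Step 3.* Let $\theta<\frac34$, and let $t\in(0,1)$ be as in (5). For $k\ge1$ define

$$R_{k+1}=R_k^{1/t},\qquad r_k=R_k^{-t-t^2},\qquad\text{so that}\quad r_{k+1}=R_k^{-1-t}.$$

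We take $R_1>1$ so large that $r_1\le\rho/2$ and $r_{k+1}/r_k=R_k^{t^2-1}\le\frac12$ for all $k$.

Apply Lemma 3 successively with $x=\xi_{k-1}$, $R=R_k$, $\omega=KR_k^{-\beta}$ and $r=r_k$. This produces points $\xi_k\in C$ with $|\xi_k-\xi_{k-1}|\le r_k$. They stay within the distance $\rho$ of $\xi_0$, so that (1) remains available. Since $\beta=2t+t^2$,

$$D_{\xi_k}(R_k)\le d\,(KR_k^{-t}+2qr_k)\le d\,(K+2q)R_k^{-t}.$$

The sequence converges to a point $\hat x\in U$, and $|\hat x-\xi_k|\le2r_{k+1}$. With $c=d(K+2q)+2c_0$, inequality (3) gives

$$D_{\hat x}(R_k)\le d\,(K+2q)R_k^{-t}+2c_0R_kr_{k+1}=cR_k^{-t}=cR_{k+1}^{-t^2}.$$

For $R_k\le R\le R_{k+1}$ it follows that $D_{\hat x}(R)\le D_{\hat x}(R_k)\le cR^{-t^2}$. By (5) and Lemma 2(a), $\hat x$ satisfies $(L_{\kappa^*})$.

If $\operatorname{int}C\ne\emptyset$, then $\operatorname{int}C$ is dense in $C$. We may then take $U\subset\operatorname{int}C$ and apply Lemma 2(b). □

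Together with Proposition 1 this gives a converse theorem.

**Corollary 5.** Let $\varphi$ be weakly sequentially closed and $\operatorname{int}C\ne\emptyset$. If (2) holds for every $\hat x\in C$, with the guess $x_0=\hat x+e$, then at a dense set of points $(R_\nu)$ holds for all $0<2\nu<\kappa^*(\theta)$.

Lemma 3 also applies at the lower end of the scale, where only uniqueness is assumed. There one set of points serves for all $e$.

**Proposition 6.** Let $E$ be separable, $\operatorname{int}C\ne\emptyset$, and let $\varphi$ be weakly sequentially closed and injective. Then $\varphi'(x)$ is injective for all $x$ in a dense $G_\delta$ subset of $C$. At these points (N) holds for every $e$.

*Proof.* Fix $e$, $x\in C$ and $\omega>0$. We claim that the hypothesis of Lemma 3 holds with $q=0$ for large $R$. Otherwise there are $y_n\in C$ with $\langle e,y_n-x\rangle\ge\omega+n|\varphi(y_n)-\varphi(x)|$. A weak cluster point $y$ then satisfies $\varphi(y)=\varphi(x)$ and $y\ne x$, which is impossible.

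Hence for each $k\in\mathbf N$ the set of points $x$ with $D_x(R)<1/k$ for some $R\ge1$ is dense in $C$. It is relatively open by (3). Intersect $\operatorname{int}C$ with these sets, for all $k$ and all $e$ in a countable dense subset of $E$. If $x$ lies in the intersection and $h\in(C-x)\cap\ker\varphi'(x)$, then $\langle e,h\rangle\le0$ for all these $e$, and so $h=0$. Thus $\varphi'(x)$ is injective and its adjoint has dense range. □

## 4 Optimality of the exponents

The case $m=1$ of the next theorem, with $C$ the unit ball, belongs to the setting of Section 3. Larger values of $m$ give smoother examples.

**Theorem 7.** Let $0<\theta<1$ and let $m\ge1$ be an integer. There exist

- separable Hilbert spaces $E$ and $F$,
- an injective $C^{m+1}$ mapping $\varphi:E\to F$ with bounded derivatives of orders $1,\dots,m+1$, which takes weakly convergent to strongly convergent sequences and whose derivative is injective at every point,
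- an injective compact selfadjoint operator $B$ on $E$, and an infinite dimensional subspace $E_0\subset\operatorname{rg}B$,

such that

$$|B(x-x')|\le M|\varphi(x)-\varphi(x')|^\theta\quad\text{for all }|x|,|x'|\le1, \tag{6}$$

and such that for every $x\in E$, with $A=\varphi'(x)$, the following holds.

(i) If $2\nu>\kappa_m^0$, then $E_0\cap\operatorname{rg}(A^*A)^\nu$ is finite dimensional. Consequently no estimate $|Bh|\le M'|Ah|^\kappa$ on $|h|\le1$ holds with $\kappa>\kappa_m^0$.

(ii) If $2\nu>\kappa_m^*$, then $E_0\cap\operatorname{rg}(A^*A)^\nu=\{0\}$.

By (6), every $e\in E_0$ satisfies $(S_\theta)$ with $q=0$ at all points of the unit ball. In view of Lemma 2(b) and Proposition 1, part (ii) with $m=1$ shows that $\kappa^*(\theta)$ cannot be increased in Theorem 4 or in Corollary 5.

In the construction, the $n$-th component of $\varphi$ measures one coordinate of $x$ with weight $2^{-n}$, up to a disturbance of size $2^{-\beta n}$. The disturbance oscillates, so that it is much larger in the linearized problem, except near its critical points. Any two components share variables in which one is a sine and the other a cosine. They can therefore never be critical together.

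*Proof. Step 1 (The operator).* All indices are positive integers. Let $E$ be the space of square summable families

$$x=\big((s_i),\ (u_{nl}),\ (v_{nkjl})_{n<k}\big),$$

and write $v_{knjl}=v_{nkjl}$. Let $E_0$ be the linear span of the unit vectors belonging to the $s_i$. Define $i(n)$ by requiring that $n/2^{i(n)-1}$ be an odd integer. Then $I_i=\{n:i(n)=i\}$ is an arithmetic progression with difference $2^i$. Put $\sigma_{nk}=\sin$ for $n<k$ and $\sigma_{nk}=\cos$ for $n>k$, and

$$a_{nj}=\min\big(2^{\,j-\beta n},\,2^{\,n-mj}\big),$$

$$g_n(x)=2^{-\beta n}\sum_l\frac{u_{nl}}{(nl)^2}+\sum_{k\ne n}\sum_{j,l}\frac{a_{nj}2^{-j}}{(nkjl)^2}\,\sigma_{nk}\big(2^jv_{nkjl}\big).$$

Let $G$ be the diagonal operator which multiplies $s_i$ by $0$, $u_{nl}$ by $2^{-l^2}/n$, and $v_{nkjl}$ by $2^{-l^2}/(nkj)$. With $F=\ell^2\times E$ we define

$$\varphi(x)=\Big(\big(2^{-n}(s_{i(n)}+g_n(x))\big)_n,\ Gx\Big).$$

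Thus $\varphi$ is the sum of a Hilbert–Schmidt operator and a series of trigonometric terms, each depending on one coordinate. Since $a_{nj}\le2^{n-mj}$, each term and its derivatives up to order $m+1$ are bounded by $(nkjl)^{-2}$. The series and its derivatives therefore converge uniformly, which gives the asserted smoothness and continuity properties.

The element $Gx$ determines $u$ and $v$, and the first component of $\varphi(x)$ then determines $s$. Hence $\varphi$ is injective. The same argument applies to $\varphi'(x)$.

*Step 2 (Stability).* Since $a_{nj}2^{-j}\le2^{-\beta n}$, we have $|g_n|\le c\,2^{-\beta n}$ on the unit ball. For two points of this ball and $\delta=|\varphi(x)-\varphi(x')|$ it follows that

$$|s_i-s_i'|\le2^n\delta+2c\,2^{-\beta n}\quad\text{for all } n\in I_i .$$

If $0<\delta\le1$, choose $n\in I_i$ within the distance $2^i$ of $(1-\theta)\log_2(1/\delta)$. This gives $|s_i-s_i'|\le M_i\delta^\theta$ with a constant $M_i\ge2$. For $\delta=0$ and $\delta>1$ this estimate is clear.

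Let $B$ multiply $s_i$ by $2^{-i}/M_i$ and agree with $G$ on the other coordinates. Since $|G(x-x')|\le\delta$ and $\delta$ is bounded, (6) follows.

*Step 3 (Approximate multipliers).* From now on $x\in E$ is fixed. For $w=(w',w'')\in F$ put $\lambda_n=2^{-n}w'_n$. The coordinates of $A^*w-Gw''$ belonging to $s_i$, $u_{nl}$ and $v_{nkjl}$ are, respectively,

$$\sum_{n\in I_i}\lambda_n,\qquad\frac{2^{-\beta n}\lambda_n}{(nl)^2},\qquad\frac{c_{nk}a_{nj}\lambda_n+c_{kn}a_{kj}\lambda_k}{(nkjl)^2}.$$

Here $c_{nk}=\sigma_{nk}'(2^jv_{nkjl})$ depends also on $j$ and $l$, and

$$c_{nk}^2+c_{kn}^2=1. \tag{7}$$

For each $l$ we define a seminorm on sequences by

$$\|\lambda\|_l=\max\big\{2^{-\beta n}|\lambda_n|,\ |c_{nk}a_{nj}\lambda_n+c_{kn}a_{kj}\lambda_k|\ :\ n,k,j\le l^2,\ k\ne n\big\}.$$

An element $e\in E_0$ has no $u$- or $v$-coordinates. Therefore

$$\|\lambda\|_l\le l^{14}\big(|e-A^*w|+2^{-l^2}|w|\big),\qquad\sum_n|\lambda_n|\ge|e|-|e-A^*w| . \tag{8}$$

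The ranges of $(A^*A)^\nu$ decrease as $\nu$ increases, so we may assume $0<\nu<\frac12$. Let $V\ne\{0\}$ be a finite dimensional subspace of $E_0\cap\operatorname{rg}(A^*A)^\nu$. Let $0<b<b_\nu$, and fix $\zeta$ with $b/b_\nu<\zeta<1$. We claim:

$(*)$ *For every $\tau>0$ and all sufficiently large $l$ there is a space $W$ of sequences, with $\dim W=\dim V$, such that every $\lambda\in W$ attains $|\lambda|_\infty$ at an index $n\le\zeta\tau l$ and satisfies $\|\lambda\|_l\le2^{-b\tau l}|\lambda|_\infty$.*

Choose $\zeta'\in(b/b_\nu,\zeta)$ and apply Lemma 2(c) with $R=2^{\zeta'\tau l}$. Let $W$ be the image of $V$ under $e\mapsto w\mapsto\lambda$. Uniformly for $|e|=1$ we have, as $l\to\infty$,

$$\sum_n|\lambda_n|\ge1-o(1),\qquad\sum_{n>\zeta\tau l}|\lambda_n|\le2c\,2^{-(\zeta-\zeta')\tau l}.$$

For large $l$ it follows that $|\lambda|_\infty\ge1/(2\tau l)$, and that this maximum is attained at an index $n\le\zeta\tau l$. In particular $\dim W=\dim V$. Finally (8) and $b_\nu\zeta'>b$ give, for large $l$,

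$$\|\lambda\|_l\le c\,l^{14}\big(2^{-b_\nu\zeta'\tau l}+2^{\zeta'\tau l-l^2}\big)\le\frac{2^{-b\tau l}}{2\tau l}.$$

This proves $(*)$.

*Step 4 (One multiplier restricts all others).* Let $n,k,j\le l^2$ with $k\ne n$, and let $\eta>0$. Suppose that $a_{nj}\ge4\eta$ and that some sequence $\lambda$ satisfies

$$|\lambda_n|=|\lambda|_\infty=1,\qquad\|\lambda\|_l\le\eta .$$

We show that every sequence $\mu$ then satisfies

$$|\mu_k|\le|\mu_n|+\frac{4\,(\eta|\mu_n|+\|\mu\|_l)}{\min(a_{nj},a_{kj})}. \tag{9}$$

Put $\alpha=|c_{nk}|a_{nj}$ and $\alpha'=|c_{kn}|a_{kj}$. The assumptions on $\lambda$ give $\alpha\le\alpha'+\eta$, and hence

$$\alpha'|\mu_k|\le\alpha|\mu_n|+\|\mu\|_l\le\alpha'|\mu_n|+\eta|\mu_n|+\|\mu\|_l .$$

If $|c_{nk}|\ge\frac12$, then $\alpha'\ge a_{nj}/2-\eta\ge a_{nj}/4$. Otherwise (7) gives $\alpha'\ge a_{kj}/2$. Division by $\alpha'$ yields (9).

*Step 5 (Proof of (i)).* Since $2\nu>\kappa_m^0$, we can choose $b$ with $b_m^0<b<b_\nu$. Suppose that $N=\dim V\ge2$ is so large that $(1+\beta)/(N-1)<b-b_m^0$. We use $(*)$ with $\tau=1$ and put $\eta=2^{-bl}$.

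Choose successively $\lambda^1,\dots,\lambda^N\in W$ and indices $n_1,\dots,n_N\le l$ such that

$$\lambda^r_{n_p}=0\ \text{ for } p<r,\qquad|\lambda^r_{n_r}|=|\lambda^r|_\infty=1 .$$

This is possible because fewer than $N$ linear conditions are imposed at each stage. The indices are distinct, and there are $p<r$ such that $n=n_p$ and $k=n_r$ satisfy $|n-k|\le l/(N-1)$.

Let $j=\lceil(1+\beta)n/(m+1)\rceil$, so that $j\le l^2$ for large $l$. Then

$$\log_2a_{nj}\ge\frac{1-m\beta}{m+1}\,n-m\ge-b_m^0\,l-m,\qquad\log_2a_{kj}\ge\log_2a_{nj}-\frac{(1+\beta)\,l}{N-1}.$$

For large $l$ both $a_{nj}$ and $a_{kj}$ therefore exceed $4\eta$. Inequality (9) with $\lambda=\lambda^p$ and $\mu=\lambda^r$ gives

$$1\le\frac{4\eta}{\min(a_{nj},a_{kj})}<1 .$$

This contradiction bounds $\dim V$ and proves the first assertion.

If $|Bh|\le M'|Ah|^\kappa$ for $|h|\le1$, then every $e\in E_0\subset\operatorname{rg}B$ satisfies $(L_\kappa)$ on a ball centered at $x$. By Lemma 2(b), $E_0\subset\operatorname{rg}(A^*A)^\nu$ for $0<2\nu<\kappa$. Hence $\kappa\le\kappa_m^0$.

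*Step 6 (Proof of (ii)).* Suppose that $2\nu>\kappa_m^*$ and $V\ne\{0\}$. Choose $b$ with $b_m^*<b<b_\nu$. In particular $b>b_m^0$. For real $r\in[1,l^2]$ define

$$\Gamma_l(r)=\sup\{|\mu_k|:\ k\le r,\ \|\mu\|_l\le1\}.$$

This function is positive and nondecreasing, and $\Gamma_l(r)\le2^{\beta r}$. Hence

$$\Lambda_\tau:=\limsup_{l\to\infty}\frac{\log_2\Gamma_l(\tau l)}{\tau l}\qquad\text{satisfies}\qquad\Lambda:=\sup_{\tau>0}\Lambda_\tau\le\beta .$$

Fix $\tau>0$, let $l$ be large, and put $\eta=2^{-b\tau l}$. By $(*)$ there are a sequence $\lambda$ and an index $n=t_l\,\tau l$, with $t_l\le\zeta$, such that $|\lambda_n|=|\lambda|_\infty=1$ and $\|\lambda\|_l\le\eta$. In particular

$$\eta\,\Gamma_l(n)\ge1. \tag{10}$$

Let $j=\lfloor(n+b\tau l-2)/m\rfloor$, so that $1\le j\le l^2$ for large $l$. Then $2^{n-mj}\ge4\eta$ and $j\ge(n+b\tau l)/m-3$. The latter inequality gives

$$j-\beta n\ge-b\tau l+\frac{m+1}m\,(b-b_m^0)\,\tau l-3 .$$

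For large $l$ we conclude that $a_{nj}\ge4\eta$. For $n<k\le\tau l$ we also have $a_{kj}\ge\min(4\eta,2^{j-\beta\tau l})$. Now (9) and (10) yield

$$\Gamma_l(\tau l)\le\Gamma_l(n)\big(3+8\eta\,2^{\beta\tau l-j}\big).$$

With $[\,\cdot\,]_+$ denoting the positive part, this implies

$$\log_2\Gamma_l(\tau l)\le\log_2\Gamma_l(n)+\tau l\Big[\beta-b-\frac{b+t_l}m\Big]_++7. \tag{11}$$

Pass to a subsequence along which the upper limit $\Lambda_\tau$ is attained and $t_l\to t\in[0,\zeta]$. For every $t'>t$ we eventually have $\Gamma_l(n)\le\Gamma_l(t'\tau l)$. Therefore $\limsup(\tau l)^{-1}\log_2\Gamma_l(n)\le\Lambda t$ along this subsequence. From (10) and (11) we obtain

$$b\le\Lambda t,\qquad\Lambda_\tau\le\Lambda t+\Big[\beta-b-\frac{b+t}m\Big]_+ .$$

Finally let $\tau$ run through a sequence for which $\Lambda_\tau\to\Lambda$ and the corresponding numbers $t$ converge. Their limit, again denoted by $t$, satisfies $b\le\Lambda t$ and hence $0<t\le\zeta<1$. It follows that

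$$0<\frac bt\,(1-t)\le\Lambda(1-t)\le\Big[\beta-b-\frac{b+t}m\Big]_+ .$$

The expression in brackets is thus positive, and $b/t+(b+t)/m\le\beta$. This means that

$$b\le\frac{t(m\beta-t)}{m+t}\le b_m^*,$$

contrary to the choice of $b$. □

**Remark 8.** For $\theta<\frac34$ the word "dense" in Theorem 4(ii) cannot be replaced by "residual". Indeed, let $m=1$ and $\kappa_1^0<2\nu<\kappa^*(\theta)$. If each of the countably many unit vectors spanning $E_0$ belonged to $\operatorname{rg}(A^*A)^\nu$ on a residual subset of the ball, they would all do so at one point. This contradicts Theorem 7(i). In particular the dense set must depend on $e$, unlike the set in Proposition 6.

**Remark 9.** In the example, regularization of the nonlinear problem converges faster than that of any of its linearizations. Let $m=1$, let $C$ be the unit ball and let $0\ne e\in E_0$. Then $(\mathcal P_\epsilon)$ attains the rate $O(\delta^{\theta/2})$ at every $\hat x\in C$. For unconstrained linear Tikhonov regularization, a worst case rate $O(\delta^{2\gamma/(2\gamma+1)})$ with $0<\gamma<1$ implies $e\in\operatorname{rg}(A^*A)^\nu$ for all $\nu<\gamma$ [N]. Hence none of the linearized problems admits an exponent above $\kappa^*/(1+\kappa^*)$. This number is smaller than $\theta/2$, because $b_1^*<\beta/2$ by (4).

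**Remark 10.** Since $\kappa_m^*\le m\beta^2/4$, the drop from order $\theta$ to order $\theta^2$ for small $\theta$ persists for every fixed finite degree of smoothness. We have proved a matching positive result only for $m=1$. We do not know whether a loss of this order occurs for analytic $\varphi$. The condition $(R_\nu)$ at the endpoint $2\nu=\kappa^*(\theta)$ also remains undecided, although $(L_\kappa)$ holds at that endpoint on a dense set.
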